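\documentclass[12pt]{article}
\usepackage[margin=1.04in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\EMBE}{\textup{EMBE}}
\newcommand{\TBE}{\textup{TBE}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}
\title{Sharp Bounds for the Mixed Backward Error of Roots Computed from Tropically Accurate Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the element-wise mixed backward error of the roots of a polynomial of fixed degree $d$ can be made when the polynomial is known up to a small tropical error $\varepsilon$. Let $1\le g\le\lfloor d/2\rfloor$. We assume that at each root the significant terms form at most $g+1$ runs of consecutive exponents and that the other terms are negligible. For $g=\lfloor d/2\rfloor$ no assumption is needed. Roots with tropical backward error $\varepsilon$ then have worst-case mixed backward error of order $\varepsilon^{1/g}$, and the best possible post-processing gives order $\varepsilon^{g/(2g-1)}$. It follows that for $d\ge4$ no root finder is mixed backward stable if it sees only the moduli of the coefficients and values of the polynomial and its first $d-2$ derivatives, with arbitrary errors within the standard bound for evaluation.
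\end{abstract}

\section{Introduction}
This article is about the limits of deducing one kind of backward stability from another when all roots of a complex polynomial are approximated. Our general reference for rounding error analysis is \cite{Hig02}. Let
$$f=c_0+c_1x+\cdots+c_dx^d,\qquad c_0c_d\ne0,\quad d\ge2,$$
let $\hat X=(\hat x_1,\ldots,\hat x_d)$ be a list of approximate roots, and put $\hat f=c_d\prod_j(x-\hat x_j)$. We call $\hat X$ an \emph{$(\alpha,\beta)$-solution} of $f$ if there is a polynomial $\tilde f=\sum_i\tilde c_ix^i=c_d\prod_j(x-\tilde x_j)$ with
\begin{equation}\label{eq:sol}
|\hat x_j-\tilde x_j|\le\alpha|\tilde x_j|\quad\text{for all }j,\qquad |\tilde c_i-c_i|\le\beta|c_i|\quad\text{for all }i.
\end{equation}
The \emph{element-wise mixed backward error} $\EMBE(\hat X)$ is the infimum of all $\delta$ for which $\hat X$ is a $(\delta,\delta)$-solution. Mastronardi and Van Dooren \cite{MVD15} introduced it for quadratics, and showed how to make it $O(u)$, where $u$ is the unit round-off.

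Tisseur and Van Barel \cite{TVB20} measure errors against the Newton polygon instead. Put
$$T_f(r)=\max_i|c_i|r^i,\qquad h_i=\inf_{r>0}\frac{T_f(r)}{r^i},\qquad \Big\lVert\sum_{i=0}^dp_ix^i\Big\rVert_f=\max_i\frac{|p_i|}{h_i}.$$
Thus $\log h_i$ is the height at $i$ of the upper hull of the points $(k,\log|c_k|)$. The \emph{tropical backward error} is $\TBE(\hat X)=\norm{\hat f-f}_f$.

Telen, Timme and Van Barel \cite{TTV20} compare the two measures. Under assumptions on the moduli of the roots, they show that $\EMBE=O(u)$ implies $\TBE=O(u)$. They obtain the converse for $d=2$, and for polynomials in which \emph{two terms} dominate all others at each root \cite[Theorem 1.2]{TTV20}. The latter hypothesis forces the roots to be well conditioned, and they conjecture that it can be dropped. We know of no stronger published result on the converse. Recent work on coefficient-wise errors, such as \cite{Per26}, treats one root or eigenpair at a time.

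An example shows what goes wrong. Take $u=2^{-53}$ and
$$f_\pm=x^4\pm ux^3-2x^2+u^4x+1.$$
At every point of $\C$, the values of these two polynomials and of their first two derivatives agree to within the usual bound for rounding errors. Yet we will see that \emph{every} list of four numbers has $\EMBE>40\,000\,u$ for at least one of them.

In this paper we find the exact order of this obstruction. It is governed by the number of \emph{runs} of significant terms, a run being a set of consecutive exponents. Put $m=\lfloor d/2\rfloor$. For $1\le g<m$, let $\Pc_g$ be the class of polynomials for which, at each root, the significant terms form at most $g+1$ runs and the other terms are negligible. Definition \ref{def:class} makes this precise. Let $\Pc_m$ consist of all $f$ with $c_0c_d\neq0$. We state our results here in short form. In each of them the degree is fixed, $1\le g\le m$, and $\varepsilon$ and $u$ are small.

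\begin{theorem}\label{thm:A}
For $f\in\Pc_g$, $\TBE(\hat X)\le\varepsilon$ implies $\EMBE(\hat X)=O(\varepsilon^{1/g})$. The exponent $1/g$ is best possible for every $g$ and every $d\ge2g$.
\end{theorem}

So the two dominant terms of \cite{TTV20} may be replaced by two runs of any length, which allows roots of high multiplicity. They may not be replaced by three runs, and in particular the conjecture fails for $d\ge4$. One might hope to rescue it by improving $\hat X$ afterwards. Our main lower bound rules this out.

\begin{theorem}\label{thm:B}
Consider all procedures, of any cost, that receive a list $\hat X$ with $\TBE(\hat X)\le\varepsilon$ for an unknown $f\in\Pc_g$ and return a new list. The smallest worst-case $\EMBE$ of such a procedure has order $\varepsilon^{g/(2g-1)}$. The lower bound holds even if all $|c_i|$ are known exactly.
\end{theorem}

\begin{theorem}\label{thm:C}
Consider all root finders that know the $|c_i|$ and may evaluate $f,f',\ldots,f^{(d-2)}$ any finite number of times, with arbitrary errors within the standard bound in precision $u$. All their other operations are exact. The smallest worst-case $\EMBE$ of such a root finder over all $f$ of degree $d$ has order $u^{m/(2m-1)}$.
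\end{theorem}

For data of tropical accuracy $u$, the worst-case orders of the EMBE are as follows.
$$\begin{array}{l|cccc}
\text{number of runs}&2&3&4&g+1\\\hline
\text{roots as computed}&u&u^{1/2}&u^{1/3}&u^{1/g}\\
\text{after optimal post-processing}&u&u^{2/3}&u^{3/5}&u^{g/(2g-1)}
\end{array}$$

Several ingredients come from elsewhere. Perturbing a problem on purpose, and balancing the perturbation against the resulting condition number, is Davies' idea for approximate diagonalization \cite{Dav07}. The exponent $1-1/g$ below is the one found for a Jordan block in \cite[Proposition 4.1]{BKMS19}. The use of $x\,d/dx$ and of Wronskians to control multiple roots is familiar from Haj\'os' lemma \cite{Haj53} and from the $abc$ theorem for function fields \cite{BM86}. The lower bounds for procedures use the two-point method \cite[Chapter 2]{Tsy09}.

Section \ref{sec:quartic} treats the quartic example with explicit constants. Section \ref{sec:general} proves Theorems \ref{thm:A} and \ref{thm:B}, together with the sharp trade-off between $\alpha$ and $\beta$. Theorem \ref{thm:C} and a version for random errors are proved in Section \ref{sec:eval}.

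\section{A Lower Bound for Quartic Polynomials}\label{sec:quartic}
Let $0<\varepsilon\le10^{-6}$ and
$$f_0=x^4-2x^2+\varepsilon^4x+1,\qquad f_\pm=f_0\pm\varepsilon x^3.$$
The linear term only serves to avoid a zero coefficient. For $f_\pm$ we have $h_3=\sqrt2$, so the roots of $f_0$ have $\TBE\le\varepsilon$ for both polynomials.

Put $\delta=\varepsilon^{2/3}/5$, so that $\varepsilon\le\delta/20$ and $\sqrt\delta<0.005$. Suppose that some $\hat X$ is a $(\delta,\delta)$-solution of both $f_+$ and $f_-$. Let $\tilde f_\pm$, with roots $\tilde x_j^\pm$, be as in \eqref{eq:sol}. On the circles of radius $\sqrt\delta$ around $1$ and $-1$ we have
$$|\tilde f_\pm(x)-(x^2-1)^2|\le\delta(2|x|^2+1)+(1+\delta)(\varepsilon|x|^3+\varepsilon^4|x|)\le3.1\,\delta,$$
whereas $|x^2-1|^2\ge3.9\,\delta$. By Rouch\'e's theorem, each circle encloses two roots of $\tilde f_+$ and two roots of $\tilde f_-$. From \eqref{eq:sol} we get $|\tilde x_j^+-\tilde x_j^-|\le2.01\,\delta$, so corresponding roots lie inside the same circle. Exchanging the four linear factors one at a time gives, for $z=1$ and $z=-1$,
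$$|\tilde f_+(z)-\tilde f_-(z)|\le2.01\,\delta\,\big(2\sqrt\delta\cdot2.005^2+2\delta\cdot2.005\big)\le17\,\delta^{3/2}.$$
For the functional $\lambda(p)=p(1)-p(-1)$ this yields
$$|\lambda(\tilde f_+-\tilde f_-)|\le34\,\delta^{3/2}<3.1\,\varepsilon.$$
On the other hand, $\lambda(p)=2(p_1+p_3)$ involves only the small coefficients, which an element-wise perturbation can hardly change:
$$|\lambda(\tilde f_+-\tilde f_-)|\ge4\varepsilon-4\delta\varepsilon-4\delta\varepsilon^4>3.9\,\varepsilon.$$
This contradiction proves our first statement.

\begin{proposition}
For $0<\varepsilon\le10^{-6}$, every list $\hat X$ has $\EMBE(\hat X)\ge\varepsilon^{2/3}/5$ for at least one of $f_+$ and $f_-$.
\end{proposition}

For $\varepsilon=u=2^{-53}$ the bound exceeds $40\,000\,u$.

\section{Sharp Bounds for Polynomials of General Degree}\label{sec:general}
We fix $d\ge2$, an integer $1\le g\le m=\lfloor d/2\rfloor$ and a number $R\ge1$.

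\begin{definition}[Polynomials with few runs]\label{def:class}
Let $\eta>0$. For $g<m$, the class $\Pc_g(R,\eta)$ consists of the polynomials $f$ with $c_0c_d\neq0$ such that, for each root $z$ of $f$, there is a union $S_z\subset\{0,\ldots,d\}$ of at most $g+1$ runs with
$$|c_i|\ge h_i/R\quad\text{for }i\in S_z,\qquad|c_iz^i|\le\eta\,T_f(|z|)\quad\text{for }i\notin S_z.$$
The class $\Pc_m(R,\eta)$ consists of all $f$ with $c_0c_d\ne0$.
\end{definition}

In the notation of \cite{TTV20}, the first inequality reads $r_i\le R$. Suppose that at a root $z$ all terms but two are at most $\eta T_f(|z|)$, with $\eta\le1/(2d)$. Since $f(z)=0$, both remaining terms are at least $T_f(|z|)/2$. Hence the dominance hypothesis of \cite[Theorem 1.2]{TTV20} places $f$ in $\Pc_1(2,\eta)$.

Our lower bounds hold for every $R$ and $\eta$. Our upper bounds hold for the value $\eta=\eta(d,R)$ given by Proposition \ref{prop:key}, and $\Pc_g$ denotes the class with this $\eta$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on $d$ and $R$, and $A\asymp B$ if $A\lesssim B\lesssim A$. A number is \emph{small} if it lies below a positive threshold that depends only on $d$, $R$ and $\eta$.

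\begin{remark}
In \cite{TTV20} a zero coefficient may receive an absolute perturbation, while \eqref{eq:sol} keeps it zero. Our results hold with either convention. The upper bounds are proved for the stricter one, and the polynomials in the lower bounds have no zero coefficients.
\end{remark}

We will use some standard estimates. For $F=c_d\prod_j(x-y_j)$ with $0<|y_1|\le\cdots\le|y_d|$, put
$$w_i=|c_d|\prod_{j>i}|y_j|,\qquad M_F(r)=|c_d|\prod_j\max(r,|y_j|)=\max_iw_ir^i.$$
The sequence $(w_i)$ is log-concave, so $w_i=\inf_rM_F(r)/r^i$. Vieta's formulas and Jensen's formula give
\begin{equation}\label{eq:TM}
2^{-d}\,T_F\le M_F\le(d+1)\,T_F.
\end{equation}
If $\norm{F-f}_f\le1/2$, then $|T_F-T_f|\le T_f/2$. In that case $F(0)\neq0$ is automatic, and
\begin{equation}\label{eq:hw}
T_f\asymp M_F,\qquad h_i\asymp w_i.
\end{equation}

\subsection{Tropical Accuracy Limits the Mixed Backward Error}
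The argument of Section \ref{sec:quartic} used a linear relation between the values of the significant monomials at the multiple roots. Any such relation gives lower bounds. We write $\supp\varphi$ for the set of exponents that occur in a polynomial $\varphi$.

\begin{lemma}\label{lem:lower}
Let $\varphi$ be monic of degree $d$, and let $z_1,\ldots,z_k$ be distinct nonzero roots of $\varphi$ of multiplicity $g$. Suppose that $\lambda(p)=\sum_a\mu_ap(z_a)$ satisfies $\lambda(x^i)=0$ for all $i\in\supp\varphi$, and $\lambda(x^\nu)\ne0$ for some $0<\nu<d$. Put
\begin{equation}\label{eq:pair}
f_0=\varphi+\varepsilon^d\sum_{\substack{0\le i<d\\ i\notin\supp\varphi,\ i\ne\nu}}x^i,\qquad f_\pm=f_0\pm\varepsilon x^\nu.
\end{equation}
For small $\varepsilon>0$ the following hold, where the threshold and the constants may also depend on $\varphi$ and $\lambda$.
\begin{enumerate}
\item If $\hat X$ contains each $z_a$ with multiplicity $g$ and is an $(\alpha,1/4)$-solution of $f_+$, then $\alpha\gtrsim\varepsilon^{1/g}$.
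\item If $\varepsilon\le\beta\le1/4$ and some $\hat X$ is an $(\alpha,\beta)$-solution of both $f_+$ and $f_-$, then $\alpha\beta^{1-1/g}\gtrsim\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tilde f_\pm$ be as in \eqref{eq:sol}, with $\beta\le1/4$. These polynomials are monic with bounded coefficients, so their roots $\tilde x_j^\pm$ are bounded. The terms with exponents in $\supp\varphi$ do not contribute to $\lambda(\tilde f_\pm)$. Hence, for small $\varepsilon$,
\begin{equation}\label{eq:lambda}
|\lambda(\tilde f_\pm)\mp\varepsilon\lambda(x^\nu)|\le\tfrac14\varepsilon|\lambda(x^\nu)|+O(\varepsilon^d)\le\tfrac12\varepsilon|\lambda(x^\nu)|.
\end{equation}

In the first case, $g$ roots of $\tilde f_+$ lie within $O(\alpha)$ of $z_a$, so $|\tilde f_+(z_a)|\lesssim\alpha^g$ for every $a$. By \eqref{eq:lambda}, $\varepsilon\lesssim|\lambda(\tilde f_+)|\lesssim\alpha^g$.

In the second case we may assume $\alpha\le\beta^{1/g}$, since otherwise $\alpha\beta^{1-1/g}\ge\beta\ge\varepsilon$. The coefficients of $\tilde f_+-\varphi$ are $O(\beta)$. Therefore $g$ of the roots $\tilde x_j^+$ lie within $O(\beta^{1/g})$ of $z_a$. This follows from Rouch\'e's theorem if $\beta$ is small, and from the boundedness of the roots otherwise. Since $|\tilde x_j^+-\tilde x_j^-|\lesssim\alpha$, the same is true of the corresponding roots $\tilde x_j^-$. In the identity
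$$\tilde f_+(z_a)-\tilde f_-(z_a)=\sum_{j=1}^d(\tilde x_j^--\tilde x_j^+)\prod_{l<j}(z_a-\tilde x_l^-)\prod_{l>j}(z_a-\tilde x_l^+),$$
each summand has one factor $O(\alpha)$ and at least $g-1$ further factors $O(\beta^{1/g})$, and its other factors are bounded. By \eqref{eq:lambda}, $\varepsilon\lesssim|\lambda(\tilde f_+-\tilde f_-)|\lesssim\alpha\beta^{1-1/g}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Define $f_0,f_\pm$ by \eqref{eq:pair} with $\varphi=x^{d-2g}(x^2-1)^g$ and $\nu=d-1$. For small $\varepsilon>0$, the polynomials $f_\pm$ belong to $\Pc_g(R,\eta)$, differ only in the sign of one coefficient, and satisfy $\norm{f_0-f_\pm}_{f_\pm}\le\varepsilon$. Moreover:
\begin{enumerate}
\item Some list $\hat X$ has $\TBE(\hat X)\lesssim\varepsilon$ and $\EMBE(\hat X)\gtrsim\varepsilon^{1/g}$ for $f_+$.
\item If $f_+$ and $f_-$ have a common $(\alpha,\beta)$-solution with $\varepsilon\le\beta\le1/4$, then $\alpha\beta^{1-1/g}\gtrsim\varepsilon$.
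\item Every list $\hat X$ has $\EMBE(\hat X)\gtrsim\varepsilon^{g/(2g-1)}$ for at least one of $f_+$ and $f_-$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $s=d-2g$ and $\gamma=\varepsilon^d$. The binomial coefficients are log-concave and the added coefficients tend to zero. So for small $\varepsilon$ the polynomials $f_\pm$ have $|c_i|=h_i$ for $i\in\supp\varphi\cup\{0\}$, and $h_i\ge1$ for $i\ge s$. In particular $\norm{f_0-f_\pm}_{f_\pm}\le\varepsilon$.

As $\varepsilon\to0$, exactly $2g$ roots of $f_\pm$ tend to $1$ or $-1$. For these we take $S_z=\supp\varphi$, which has $g+1$ elements. If $s>0$, then
$$\gamma^{-1}f_\pm(\gamma^{1/s}x)\longrightarrow1+(-1)^gx^s,$$
so for the other $s$ roots we can take $S_z=\{0,s\}$. Hence $f_\pm\in\Pc_g(R,\eta)$.

Lemma \ref{lem:lower} applies with $\lambda(p)=p(1)-(-1)^dp(-1)$, and gives the second statement. For the third, put $\beta=\varepsilon^{g/(2g-1)}$. If $\hat X$ is a $(\delta,\delta)$-solution of both polynomials with $\delta\le\beta$, then $\delta\gtrsim\varepsilon\beta^{1/g-1}=\beta$.

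For the first statement, let $\hat X$ list the roots of $\hat f=\varphi$ if $s=0$, and of $\hat f=(x^2-1)^g(x^s+(-1)^g\gamma)$ if $s>0$. The constant term of $\hat f-f_+$ vanishes. For $0<i<s$ its $i$-th coefficient is $O(\gamma)$, while $h_i\ge\gamma^{1-i/s}\ge\gamma/\varepsilon$. For $i\ge s$ the coefficient is $O(\varepsilon)$, while $h_i\ge1$. Thus $\TBE(\hat X)\lesssim\varepsilon$, and the first part of Lemma \ref{lem:lower} bounds the EMBE.
\end{proof}

\begin{remark}
The obstruction also occurs far from polynomials in a power $x^k$, $k\ge2$. With $p=\sqrt{3/5}$, consider
\begin{align*}
\varphi&=x^{12}-\tfrac{48}{25}p\,x^7-\tfrac{14}{25}x^6-\tfrac{48}{25}p\,x^5+1\\
&=(x^4+px^3+\tfrac25x^2+px+1)^2\,(x^4-2px^3+x^2-2px+1).
\end{align*}
It has three runs and four double roots $z_1,\ldots,z_4$. The $4\times5$ matrix $(z_a^i)_{a,\,i\in\supp\varphi}$ annihilates the coefficient vectors of $\varphi$ and $x\varphi'$. Its rank is therefore at most three, and a relation between its rows gives a functional $\lambda$. By the Vandermonde determinant, $\lambda(x^\nu)\ne0$ for some $\nu\in\{1,2,3\}$. So Lemma \ref{lem:lower} applies with $g=2$. Rank drops of matrices of this type are studied in \cite{ESV23} in connection with sparse resultants.
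\end{remark}

\subsection{Few Runs Imply a H\"older Bound}
We now show that the first statement of Theorem \ref{thm:lower} describes the worst case. For $F=c_d\prod_j(x-y_j)$ and a nonempty set $J\subset\{1,\ldots,d\}$, define the polynomial
$$F_J=F\prod_{j\in J}\frac{y_j}{x-y_j}.$$
We will split every tropically small perturbation into an element-wise small one and a small combination of the $F_J$ with $|J|\le g$. The second part can be absorbed by moving the roots. The runs enter through the following algebraic fact.

\begin{lemma}\label{lem:span}
Let $\varphi$ have degree $n\ge1$ and $\varphi(0)\ne0$, and suppose that $\supp\varphi$ is a union of at most $g+1$ runs. Let $m_z$ be the multiplicity of a root $z$ of $\varphi$. Then the polynomials of degree less than $n$ are spanned by
$$x^i\quad(i\in\supp\varphi,\ i<n)\qquad\text{and}\qquad\frac{\varphi}{(x-z)^l}\quad(\varphi(z)=0,\ 1\le l\le\min(g,m_z)).$$
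\end{lemma}
\begin{proof}
Put $G=\prod_z(x-z)^{\max(m_z-g,0)}$. By partial fractions, the second family spans all multiples of $G$ of degree less than $n$. Let $\theta=x\,d/dx$. It lowers orders of vanishing by at most one, so $G$ divides $\theta^l\varphi$ for $0\le l\le g$.

Split $\varphi=A_0+\cdots+A_k$ according to the maximal runs of its support, so that $k\le g$. Let $A_t$ have the exponents $o_t,\ldots,e_t$, where $o_0=0$. The determinant $\det(\theta^lA_t)_{0\le l,t\le k}$ is not zero. Indeed, its coefficient of $x^{e_0+\cdots+e_k}$ is the Vandermonde determinant $\det(e_t^l)$ times the leading coefficients of the $A_t$.

Given $p$ of degree less than $n$, put $P_0=p$ and $P_1=\cdots=P_k=0$. There are rational functions $\rho_0,\ldots,\rho_k$ with $\sum_l\rho_l\,\theta^lA_t=P_t$ for all $t$. Write $\rho_l=\pi_l+\sigma_l$, where $\pi_l$ is a polynomial and $\sigma_l$ vanishes at infinity, and set
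$$B_t=P_t-\sum_l\pi_l\,\theta^lA_t=\sum_l\sigma_l\,\theta^lA_t.$$
The first expression shows that $B_t$ is a polynomial divisible by $x^{o_t}$. The second shows that $\deg B_t<e_t$. Hence $B_t$ lies in the span of the first family. Summing over $t$ gives
$$p-\sum_tB_t=\sum_l\pi_l\,\theta^l\varphi,$$
and this is a multiple of $G$ of degree less than $n$.
\end{proof}

Next we make the splitting uniform, allowing roots of very different moduli.

\begin{proposition}\label{prop:key}
There are $0<\eta\le1/2$ and $C$, depending only on $d$ and $R$, with the following property. Let $f\in\Pc_g(R,\eta)$, and let $F=c_d\prod_j(x-y_j)$ satisfy $\norm{F-f}_f\le\eta$. Then every $p$ of degree less than $d$ can be written as
\begin{equation}\label{eq:split}
p=\sum_{i<d}a_ic_ix^i+\sum_{1\le|J|\le g}b_JF_J,\qquad|a_i|,\,|b_J|\le C\norm p_f.
\end{equation}
\end{proposition}
\begin{proof}
There are finitely many values of $g$, so we may treat each separately. If the statement is false, then for each $n\ge2$ there is a pair $(f,F)$ that satisfies the hypotheses with $\eta=1/n$ and violates the conclusion with $C=n$. We suppress the index $n$, take all limits as $n\to\infty$, and pass to subsequences freely. Order the $y_j$ by increasing modulus.

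We give a polynomial $p$ of degree less than $d$ the coordinates $(p_i/h_i)_{0\le i<d}$, and we call the $c_ix^i$ and $F_J$ in \eqref{eq:split} \emph{generators}. The $i$-th coefficient of $F_J$ is a sum of at most $2^d$ terms
\begin{equation}\label{eq:terms}
\pm c_d\prod_{j\in I}y_j,\qquad J\subset I,\quad|I|=d-i,
\end{equation}
each of modulus at most $w_i$. By \eqref{eq:hw}, the coordinate vectors of the generators are bounded, and we may assume that they converge. It suffices to prove that their limits span $\C^d$. For then some $d$ generators have a coordinate matrix whose inverse stays bounded for large $n$, which contradicts the choice of $(f,F)$.

\emph{Step 1: separating the scales.} We may assume that all ratios $y_j/y_k$ converge in $\C\cup\{\infty\}$. The indices then fall into consecutive groups, two indices being in the same group when their ratio has a finite nonzero limit. Fix a group $\{a+1,\ldots,b\}$ and put
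$$z_j=\lim\frac{y_j}{y_b}\quad(a<j\le b),\qquad\varphi=\prod_{a<j\le b}(x-z_j),\qquad W=c_d\,y_b^b\prod_{j>b}(-y_j).$$
Then $\varphi(0)\ne0$ and, coefficient by coefficient,
$$\frac{F(y_bx)}W=\prod_{j\le b}\Big(x-\frac{y_j}{y_b}\Big)\prod_{j>b}\Big(1-\frac{y_b}{y_j}x\Big)\longrightarrow x^a\varphi.$$
We have $|W|=M_F(|y_b|)\asymp T_f(|y_b|)$ and $\norm{F-f}_f\to0$, so $f(y_bx)/W\to x^a\varphi$ as well. For $a\le i\le b$, the number $w_i|y_b|^i/|W|=\prod_{i<j\le b}|y_j/y_b|$ has a positive limit. By \eqref{eq:hw} we may therefore assume that
\begin{equation}\label{eq:kappa}
\frac W{h_iy_b^i}\longrightarrow\kappa_i\in\C\setminus\{0\},\qquad a\le i\le b.
\end{equation}

\emph{Step 2: $\supp\varphi$ has at most $g+1$ runs.} For $g=m$ this is true of every subset of $\{0,\ldots,d\}$. Let $g<m$. Since $\varphi(1)=0$, Hurwitz's theorem gives roots $z$ of $f$ with $z/y_b\to1$. We may assume that $S=S_z$ does not depend on $n$. For $i\notin S$ we have $|c_iz^i|\le T_f(|z|)/n$, so $c_iy_b^i/W\to0$. For $i\in S\cap[a,b]$, the inequality $|c_i|\ge h_i/R$ and \eqref{eq:kappa} show that $c_iy_b^i/W$ has a nonzero limit. Thus $\supp(x^a\varphi)=S\cap[a,b]$, which proves the claim.

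\emph{Step 3: the limits span $\C^d$.} To our group we attach the generators $c_ix^i$ with $a\le i<b$ and the generators $F_J$ with $J\subset\{a+1,\ldots,b\}$. Under the rescaling $p\mapsto p(y_bx)/W$, they converge to the terms of $x^a\varphi$ of degree less than $b$ and to the polynomials $x^a\varphi\prod_{j\in J}z_j/(x-z_j)$. By Lemma \ref{lem:span}, these limits have the same span as $x^a,\ldots,x^{b-1}$. By \eqref{eq:kappa}, the coordinates $a,\ldots,b-1$ of the corresponding limit vectors therefore span $\C^{b-a}$.

The coordinates $i\ge b$ of these limit vectors are zero. This is clear for the monomials. For $F_J$, each product \eqref{eq:terms} contains a factor of modulus at most $|y_b|$, so its modulus is at most $w_i|y_b/y_{i+1}|=o(h_i)$. Taken over all groups, the limit vectors thus form a block triangular matrix whose diagonal blocks have full row rank. Hence they span $\C^d$.
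\end{proof}

\begin{lemma}\label{lem:move}
Let $F$ have degree $d$ and nonzero roots $y_j$, and let $\tilde f=F+\sum_{J\ne\emptyset}b_JF_J$ with $|b_J|\le\delta^{|J|}$. If $\delta>0$ is small, then the roots of $\tilde f$ can be labeled so that $|y_j-\tilde x_j|\lesssim\delta|\tilde x_j|$ for all $j$.
\end{lemma}
\begin{proof}
Outside the discs $|x-y_j|<2d\delta|y_j|$ we have
$$|\tilde f/F-1|\le\Big(1+\frac1{2d}\Big)^d-1<1.$$
So for $0\le t\le1$ all roots of $F+t(\tilde f-F)$ lie in the union of these discs. The leading coefficient does not depend on $t$. Following the roots continuously, we can label them so that $\tilde x_j$ lies in the same connected component of the union as $y_j$. If two of the discs meet, the moduli of their centers differ by a factor of at most $(1+2d\delta)/(1-2d\delta)$. A component consists of at most $d$ discs, so the component of $y_j$ has diameter $O(\delta|y_j|)$. For small $\delta$ this also gives $|y_j|\le2|\tilde x_j|$.
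\end{proof}

\begin{theorem}\label{thm:holder}
If $f\in\Pc_g$, $\varepsilon>0$ is small and $\TBE(\hat X)\le\varepsilon$, then $\hat X$ is an $(\alpha,\beta)$-solution of $f$ with $\alpha\lesssim\varepsilon^{1/g}$ and $\beta\lesssim\varepsilon$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:key} with $F=\hat f$ and $p=f-\hat f$, and put
$$\tilde f=f-\sum_{i<d}a_ic_ix^i=F+\sum_{1\le|J|\le g}b_JF_J.$$
The first expression gives $|\tilde c_i-c_i|\le C\varepsilon|c_i|$. Lemma \ref{lem:move} applies to the second with $\delta=(C\varepsilon)^{1/g}$.
\end{proof}

Together with the first statement of Theorem \ref{thm:lower}, this proves Theorem \ref{thm:A}.

\subsection{Can Post-processing Reach the Lower Bound?}
It can. We spend a relative perturbation $\beta$ of the coefficients on separating the roots. After that, the $F_J$ can be expressed through the $F_{\{j\}}$ with controlled coefficients.

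We use Koebe's one-quarter theorem \cite[Chapter 1]{Pom92}: if $\psi$ is holomorphic and injective on the open disc with center $\tau$ and radius $\beta$, then its image contains the open disc with center $\psi(\tau)$ and radius $\beta|\psi'(\tau)|/4$.

\begin{lemma}\label{lem:spread}
Let $\hat f$ have degree $d$ and nonzero roots, and let $0<\beta\le1/(8d)$. There are $\omega,\tau\in\C$ with $|\omega|=1$ and $|\tau|\le4d\beta$ such that the roots $y_1,\ldots,y_d$ of $H(x)=\hat f(x)-\tau\hat f(\omega x)$ are nonzero and distinct, and
\begin{equation}\label{eq:spread}
\prod_{k\in J\setminus\{j\}}\Big|\frac{y_k}{y_j-y_k}\Big|\lesssim\beta^{1/|J|-1}\qquad\text{for all }j\in J\subset\{1,\ldots,d\}.
\end{equation}
The choice of $\omega$ and $\tau$ depends only on $\beta$ and on the roots $\hat x_j$ of $\hat f$.
\end{lemma}
\begin{proof}
Choose $\omega$ at angular distance at least $\pi/d^2$ from all the quotients $\hat x_k/\hat x_j$. For each $x\ne0$, one of $x$ and $\omega x$ then makes an angle of at least $\pi/(2d^2)$ with every root of $\hat f$. Two numbers $v,v'$ at such an angle satisfy $|v-v'|\ge\sin(\pi/(2d^2))\max(|v|,|v'|)$. Hence
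\begin{equation}\label{eq:coprime}
\max\big(|\hat f(x)|,|\hat f(\omega x)|\big)\gtrsim M_{\hat f}(|x|).
\end{equation}
In particular, the rational function $Q(x)=\hat f(x)/\hat f(\omega x)$ has degree $d$, so it has at most $2d-2$ critical values. The $2d-1$ open discs of radius $\beta$ around $0,2\beta,\ldots,(4d-4)\beta$ are disjoint. One of them, $D$, contains no critical value. Let $\tau$ be its center.

The disc $D$ lies in $\{|t|<1/2\}$, while $|Q(0)|=|Q(\infty)|=1$. Thus $Q$ has $d$ inverse branches $\psi_j\colon D\to\C\setminus\{0\}$ with disjoint images, and the points $y_j=\psi_j(\tau)$ are the roots of $H$. The image of $\psi_j$ omits $0$ and every $y_l$ with $l\ne j$. Koebe's theorem gives
\begin{equation}\label{eq:koebe}
\min(|y_j|,|y_j-y_l|)\ge\frac\beta{4|Q'(y_j)|}=\frac{\beta\,|\hat f(\omega y_j)|}{4\,|H'(y_j)|}.
\end{equation}
Since $|\hat f(y_j)|\le|\hat f(\omega y_j)|$ and $T_H\le2T_{\hat f}$, we get $|\hat f(\omega y_j)|\gtrsim M_H(|y_j|)$ from \eqref{eq:coprime} and \eqref{eq:TM}. Put $\chi_{jk}=|y_j-y_k|/\max(|y_j|,|y_k|)\le2$. Then
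$$|y_jH'(y_j)|=M_H(|y_j|)\prod_{k\ne j}\chi_{jk},\qquad\min(|y_j|,|y_j-y_l|)\le2|y_j|\chi_{jl}.$$
Substituting these relations into \eqref{eq:koebe}, we find
\begin{equation}\label{eq:chi}
\chi_{jl}\prod_{k\ne j}\chi_{jk}\gtrsim\beta\qquad\text{for all }l\ne j.
\end{equation}

For $|J|=1$ the bound \eqref{eq:spread} is trivial. Otherwise put $P=\prod_{k\in J\setminus\{j\}}\chi_{jk}$. Some $l\in J\setminus\{j\}$ has $\chi_{jl}\le P^{1/(|J|-1)}$, and $\prod_{k\ne j}\chi_{jk}\le2^dP$. So \eqref{eq:chi} gives $P\gtrsim\beta^{1-1/|J|}$. The left side of \eqref{eq:spread} is at most $1/P$.
\end{proof}

\begin{theorem}\label{thm:post}
Let $f\in\Pc_g$ and $\TBE(\hat X)\le\varepsilon$, and let $0<\varepsilon\le\beta$ with $\beta$ small. The list $Y=(y_1,\ldots,y_d)$ that Lemma \ref{lem:spread} constructs from $\hat X$ and $\beta$ is an $(\alpha,\beta')$-solution of $f$ with
$$\alpha\lesssim\varepsilon\beta^{1/g-1},\qquad\beta'\lesssim\beta.$$
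In particular, the choice $\beta=\varepsilon^{g/(2g-1)}$ gives $\EMBE(Y)\lesssim\varepsilon^{g/(2g-1)}$.
\end{theorem}
\begin{proof}
The linear map
$$(Lp)(x)=\frac{p(x)-\tau p(\omega x)}{1-\tau\omega^d}$$
fixes the coefficient of $x^d$ and multiplies every other coefficient by $1+O(\beta)$. The polynomial $F=L\hat f$ has the roots $y_j$. It satisfies $\norm{Lf-F}_f\lesssim\varepsilon$ and $\norm{F-f}_f\lesssim\beta$. For small $\beta$, Proposition \ref{prop:key} applies to $f$, $F$ and $p=Lf-F$. Put
$$\tilde f=Lf-\sum_{i<d}a_ic_ix^i=F+\sum_{1\le|J|\le g}b_JF_J,\qquad|a_i|,\,|b_J|\lesssim\varepsilon.$$
The first expression gives $|\tilde c_i-c_i|\lesssim\beta|c_i|$. In the second we substitute the partial fraction expansion
$$F_J=\sum_{j\in J}F_{\{j\}}\prod_{k\in J\setminus\{j\}}\frac{y_k}{y_j-y_k}.$$
By \eqref{eq:spread}, this gives $\tilde f=F+\sum_jb_j'F_{\{j\}}$ with $|b_j'|\lesssim\varepsilon\beta^{1/g-1}$. As $\varepsilon\beta^{1/g-1}\le\beta^{1/g}$ is small, Lemma \ref{lem:move} yields the bound on $\alpha$.
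\end{proof}

The roots of $f_0$ in Theorem \ref{thm:lower} are an admissible input for both $f_+$ and $f_-$, and these two polynomials have the same $|c_i|$. So Theorems \ref{thm:lower} and \ref{thm:post} prove Theorem \ref{thm:B}. They also show that for small $\beta\ge\varepsilon$ the best achievable tolerances on roots and coefficients are described, up to constants, by
$$\alpha\,\beta^{1-1/g}\asymp\varepsilon.$$

\section{Root Finders Based on Evaluation}\label{sec:eval}
Put $f_{\rm abs}(r)=\sum_i|c_i|r^i$. The standard bound for the error of Horner's rule at $z$ is $O(du)f_{\rm abs}(|z|)$, and derivatives obey the analogous bound \cite[Chapter 5]{Hig02}. This leads to the following model.

\begin{definition}[Evaluation-based root finder]
An \emph{evaluation-based root finder} is given $u$, $c_d$ and $|c_0|,\ldots,|c_{d-1}|$. It makes finitely many queries $(z,k)$ with $z\in\C$ and $0\le k\le d-2$, and each query returns
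$$f^{(k)}(z)+\xi\,u\,f_{\rm abs}^{(k)}(|z|).$$
The queries may be adaptive and randomized, and all other computations are exact. In the \emph{bounded model}, the $\xi$ are arbitrary numbers with $|\xi|\le1$. In the \emph{Gaussian model}, they are independent standard complex Gaussian variables.
\end{definition}

For $d\ge4$ this covers the Weierstrass and Ehrlich--Aberth iterations, and the Newton and Laguerre iterations with implicit deflation, provided the starting points depend only on the $|c_i|$, as in \cite{Bin96}. Theorem \ref{thm:C} is the case $g=m$ of the first statement below.

\begin{theorem}\label{thm:eval}
Let $u>0$ be small.
\begin{enumerate}
\item In the bounded model, for every root finder there are $f\in\Pc_g$ and admissible errors such that $\EMBE\gtrsim u^{g/(2g-1)}$ with probability at least $1/2$. A deterministic root finder using $d(d+1)$ values of $f$ achieves $\EMBE\lesssim u^{g/(2g-1)}$ for every $f\in\Pc_g$.
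\item In the Gaussian model, for every root finder with at most $N\ge1$ queries there is $f\in\Pc_g$ such that $\EMBE\gtrsim(u/\sqrt N)^{g/(2g-1)}$ with probability at least $0.3$. If $N\ge d(d+1)$, some root finder achieves this order with probability at least $0.9$ for every $f\in\Pc_g$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the lower bounds we use the polynomials $f_\pm=f_0\pm\varepsilon x^{d-1}$ of Theorem \ref{thm:lower}. They have the same $f_{\rm abs}$, with $c_d=1$ and $|c_{d-2}|=g\ge1$. Write $(n)_k=n(n-1)\cdots(n-k+1)$. For $k\le d-2$,
$$\frac{(d)_k\,(d-2)_k}{(d-1)_k^2}=\frac{d\,(d-1-k)}{(d-1)(d-k)}\ge\frac12.$$
By the inequality of the arithmetic and geometric means,
$$f_{\rm abs}^{(k)}(r)\ge(d)_k\,r^{d-k}+(d-2)_k\,r^{d-2-k}\ge(d-1)_k\,r^{d-1-k}.$$
Therefore
\begin{equation}\label{eq:hidden}
|f_\pm^{(k)}(z)-f_0^{(k)}(z)|\le\varepsilon f_{\rm abs}^{(k)}(|z|)\qquad\text{for all }z\in\C,\ k\le d-2.
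\end{equation}
Let $E_\pm$ be the set of outputs whose EMBE for $f_\pm$ is below the bound in the third statement of Theorem \ref{thm:lower}. The sets $E_+$ and $E_-$ are disjoint.

In the bounded model take $\varepsilon=u$ and answer every query with $f_0^{(k)}(z)$. By \eqref{eq:hidden} this is admissible for both inputs. The output has the same distribution in both cases, and one of $E_+,E_-$ has probability at most $1/2$.

In the Gaussian model take $\varepsilon=u/(4\sqrt N)$. The answers to a given query under $f_+$ and $f_-$ are complex Gaussians of equal variance. By \eqref{eq:hidden}, their relative entropy is at most $4\varepsilon^2/u^2=1/(4N)$. By the chain rule, the relative entropy of the two transcripts is at most $1/4$. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/8}<0.4$. So the probabilities of $E_+$ under $f_+$ and of $E_-$ under $f_-$ add up to at most $1.4$, and one of them is at most $0.7$.

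For the upper bounds, choose for each $i<d$ a radius $r$ with $T_f(r)=h_ir^i$. The slope of an edge of the upper hull above $i$ provides one, and it depends only on the moduli of the coefficients. With $\zeta$ a primitive $(d+1)$-st root of unity,
$$c_i=\frac1{(d+1)r^i}\sum_{l=0}^d\zeta^{-il}f(r\zeta^l).$$
Insert the returned values into this formula. Since $f_{\rm abs}(r)\le(d+1)h_ir^i$, in the bounded model we obtain a polynomial $\hat f$ with leading coefficient $c_d$ and $\norm{\hat f-f}_f\le(d+1)u$. In the Gaussian model we average $\lfloor N/(d(d+1))\rfloor$ repetitions of each query. The expectation of $\norm{\hat f-f}_f^2$ is then $O(u^2/N)$, so $\norm{\hat f-f}_f\lesssim u/\sqrt N$ with probability at least $0.9$. In both cases we apply Theorem \ref{thm:post} to the roots of $\hat f$.
\end{proof}

Thus, to reach $\EMBE=O(\delta)$ for all $f$ in the bounded model, evaluations in precision $u=O(\delta^{2-1/m})$ are necessary and sufficient. In the Gaussian model, reaching $\EMBE=O(u)$ with probability $0.9$ takes $N\gtrsim u^{-2+2/m}$ evaluations. For quartics this is already of order $1/u$.

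\begin{remark}
The restriction $k\le d-2$ cannot be relaxed. The values $f^{(k)}(0)$ for $k\le d-1$ reveal all coefficients to relative accuracy $u$, and exact computation then gives $\EMBE\le u$. Note also that Theorem \ref{thm:eval} is a statement about the error model. It excludes every proof of mixed stability that uses only the standard bound for evaluation, but it does not predict the errors of a particular floating point run.
\end{remark}

\section{Conclusion}
For fixed degree, the number of runs of significant terms determines how much mixed backward stability tropical accuracy provides in the worst case. With two runs, a small TBE gives a comparably small EMBE whatever the conditioning of the roots, which extends the converse implication of \cite{TTV20}. With $g+1\ge3$ runs, the sharp exponent is $1/g$ for the roots as computed. It is $g/(2g-1)$ for the best procedure that relies on tropically accurate data or on evaluations.

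The threshold $\eta$ and the constants in our upper bounds come from a compactness argument, and we have not determined their dependence on $d$. The procedure that attains the lower bound uses exact arithmetic. It shows that the bound is sharp, and we make no claim about its practical cost.

\end{document}
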